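# The Regret Frontier of Norm-Agnostic Kernel Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear and kernel bandit algorithms are tuned with a bound on the norm of the reward function, and this norm is seldom known. We determine which regret guarantees survive without it. For every kernel, every heteroskedastic noise function and every target function $R$, we give a formula for the smallest multiple of $R(\|\theta^*\|)$ that one policy can guarantee over all action sets of a given size exceeding the horizon. The formula is exact up to logarithmic factors and one nondegeneracy constant. It is attained by a deterministic algorithm that never estimates the norm. For Matérn kernels we obtain the whole Pareto frontier, also when the action set is the entire cube. With bounded mean rewards and unit noise, the price of an unknown norm is polylogarithmic in fixed dimension. It is polynomial, at infinitely many horizons, for every infinite-rank kernel whose features can be approximated at a polynomial rate. Its exponent never exceeds $1/6$, and the squared exponential kernel attains this value.

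**Keywords and phrases:** Bandit algorithms, kernel methods, parameter bounds, heteroskedastic noise, adaptation.

## 1 Introduction

We study stochastic bandits whose mean reward is linear in a known feature map and whose noise level depends on the action. Upper confidence bound and information-directed sampling (IDS) algorithms for this model need a bound on the norm $B^*$ of the unknown parameter (Abbasi-Yadkori et al., 2011; Kirschner and Krause, 2018).

Suder and Laber (2025) propose to start from a conservative bound and tighten it with data. In dimension $d$ they obtain regret of order $dB^*\sqrt T\log T$, after an initial phase whose required length is exponential in the square of the conservative bound. Such a guarantee is uninformative when $d$ is large or infinite. Yet the norm matters most in that case, because it determines the effective dimension.

This raises two questions. Which regret guarantees, as functions of $B^*$, can be met by one policy that is not told $B^*$? Does estimating $B^*$ enlarge this set? We answer both for guarantees that hold uniformly over the action set.

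The answer depends on one quantity $N(\Delta,B)$. It measures how many observations are needed to rule out a hidden improvement of size $\Delta$ and norm $B$. Up to logarithmic factors, regret $R(B^*)$ is attainable for all $B^*$ at once if and only if

$$
R(B)\gtrsim \Delta T\qquad\text{or}\qquad R(b)\gtrsim N(\Delta,B)\min\{b,\Delta\}
$$

for all norms $b,B$ and all feasible gaps $\Delta$. A policy must either miss such improvements at norm $B$ or pay to search for them at every other norm.

Every attainable guarantee is met by an elimination algorithm whose assumed norm bounds are fixed before any data are seen. Empirical bounds can therefore improve these guarantees only by logarithmic factors.

For the Matérn-$\nu$ kernel on $[0,1]^p$ with bounded mean rewards, the best possible ratio to an oracle that knows $B^*\in[1,\bar B]$ is

$$
\tilde\Theta\Big(\min\Big\{\bar B^{\frac{\nu p}{(2\nu+p)^2}},\ T^{\frac{\nu^2}{(2\nu+p)(3\nu+p)}}\Big\}\Big).
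$$

A longer horizon does not reduce the effect of the conservative bound $\bar B$.

Section 2 discusses earlier work and Section 3 gives the model. Section 4 defines the complexity measure, and Section 5 presents the algorithm. Section 6 contains the matching bounds, which Section 7 applies to kernels. The longer proofs are in the Supplementary Materials.

## 2 Related works

For a fixed action set in dimension $d$, Gales et al. (2022) obtain regret $\tilde O(d\sqrt T+dB^*)$ with no norm bound. For kernels, Berkenkamp et al. (2019) enlarge the assumed function class over time, and Ziomek et al. (2024) balance learners with different hyperparameters. These are upper bounds. When the norm is known, Scarlett et al. (2017) prove lower bounds for Matérn and squared exponential kernels, and Ma and Scarlett (2026) treat general kernels.

The closest results are trade-offs for particular model families. They concern a favored arm (Lattimore, 2015), Hölder smoothness (Locatelli and Carpentier, 2018; Hadiji, 2019), the Lipschitz constant (Krishnamurthy et al., 2020), dimension (Zhu and Nowak, 2022), and kernel smoothness (Liu and Singh, 2023). Our lower bound uses their idea of hiding an improvement among actions that look suboptimal. Moving from rich models to poorer ones appears in Hadiji (2019) and Zhu and Nowak (2022). For polynomial rates, corralling (Agarwal et al., 2017; Pacchiano et al., 2020) gives upper bounds of the same shape as Corollary 2(a).

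Our contribution is a two-sided formula for arbitrary kernels, noise functions and targets, together with its consequences for the norm. The complexity measure is a noise-weighted variant of the star number of Hanneke and Yang (2015), in the real-valued form of Foster et al. (2021). We also use phased elimination with experimental designs (Camilleri et al., 2021) and linear estimation over symmetric convex sets (Donoho, 1994).

## 3 Setup and notation

Write $a\wedge b=\min\{a,b\}$. Let $\mathcal X$ be a domain and $\rho:\mathcal X\to(0,1]$ a known noise function. The agent is given an action set $\mathcal A\subseteq\mathcal X$ with at most $K$ elements. In round $t\le T$ it chooses $A_t\in\mathcal A$ and observes

$$
Y_t=f(A_t)+\eta_t,
$$

where $\eta_t$ is $\rho(A_t)$-subgaussian given $A_t$ and the past. The agent knows a number $H\ge1$ such that $|f|\le H$ on $\mathcal A$.

In the *linear model*, $\phi$ maps $\mathcal X$ into the unit ball of a Hilbert space, and

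$$
\mathcal F_B=\{\langle\phi(\cdot),\theta\rangle:\|\theta\|\le B\}.
$$

This includes every kernel bounded by one. A conservative norm bound can serve as $H$. Our main theorem uses only the following two properties, and the second is needed only for lower bounds.

**Assumption 1.** The classes $\mathcal F_B$, $B>0$, are nonempty, convex, symmetric about zero and increasing in $B$. If $B<H$, then $|f|\le B$ for all $f\in\mathcal F_B$.

**Assumption 2.** There are $D\in(0,1]$, points $x_+,x_-$ and a function $\psi:\mathcal X\to[-1,1]$ such that $\psi(x_+)-\psi(x_-)\ge D$, $\rho(x_\pm)\ge D$, and $(B\wedge H)\psi\in\mathcal F_B$ for every $B$.

In the linear model, Assumption 2 holds whenever two actions have noise level at least $D$ and features at distance at least $D$. No lower bound is placed on the other noise levels.

The worst-case regret of a possibly randomized policy $\pi$ at norm $B$ is

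$$
\mathcal R_T(\pi,B)=\sup\ \mathbb E\sum_{t=1}^T\Big\{\max_{a\in\mathcal A}f(a)-f(A_t)\Big\}.
$$

The supremum is over action sets of size at most $K$, functions $f\in\mathcal F_B$ with $|f|\le H$ on $\mathcal A$, and admissible noise laws. The policy may depend on $\mathcal A$.

## 4 Star numbers and regret profiles

A sequence $x_1,\dots,x_n\in\mathcal X$, with repetitions allowed, is a *$(\Delta,B)$-star* if there are $f_1,\dots,f_n\in\mathcal F_B$ such that

$$
f_i(x_i)\ge\Delta\qquad\text{and}\qquad\sum_{j\ne i}\frac{f_i(x_j)^2}{\rho(x_j)^2}\le1\qquad\text{for every }i. \tag{1}
$$

Each point can thus hide an improvement that observations at all the other points would not reveal. Every subsequence of a star is a star. By rescaling we may take $f_i(x_i)=\Delta$.

Let $s(\Delta,B)$ be the supremum of the lengths of such stars, and put

$$
N(\Delta,B)=\max\{s(\Delta,B),\,1+\Delta^{-2}\}.
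$$

In the linear model this is a geometric quantity. Let $d_r(\epsilon)$ be the least dimension of a subspace that lies within distance $\epsilon$ of every $\phi(x)$ with $\rho(x)\ge r$. Write $d(\epsilon)=d_0(\epsilon)$ and

$$
W(\epsilon,\Delta)=\sup_{0\le r\le1}d_r(\epsilon)\,(1+r^2/\Delta^2).
$$

**Proposition 1.** *In the linear model,*

$$
\tfrac12\,W\Big(\frac{2\Delta}{B},\Delta\Big)\le s(\Delta,B)\le16\log_2\Big(4+\frac4\Delta\Big)\,W\Big(\frac{\Delta}{2B},\Delta\Big).
$$

*If $\rho\equiv1$, then also $s(\Delta,B)\le4\,d\big(\Delta/(2B)\big)(1+\Delta^{-2})$.*

A *regret profile* is any function $R:(0,\infty)\to(0,\infty]$ that is finite somewhere. The value $R(B)=\infty$ means that nothing is requested at norm $B$. Define

$$
\Lambda(R)=\sup_{b,\,B,\,\Delta}\ \min\left\{\frac{\Delta T}{R(B)},\ \frac{N(\Delta,B)\,(b\wedge\Delta)}{R(b)}\right\}, \tag{2}
$$

where $R(b),R(B)<\infty$ and $0<\Delta\le B\wedge H$.

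The profile can afford $n(\Delta)=\inf_b R(b)/(b\wedge\Delta)$ observations of actions with gap $\Delta$. In these terms, $\Lambda(R)\le1$ says that for every $B$ and every $0<\Delta\le B\wedge H$,

$$
\Delta T\le R(B)\qquad\text{or}\qquad N(\Delta,B)\le n(\Delta). \tag{3}
$$

Taking $b=B$ shows that (3) implies $R(B)\ge\Delta\min\{T,N(\Delta,B)\}$. The choices $\Delta=B\wedge H$ and $\Delta=B\wedge T^{-1/2}$ then give

$$
R(B)\ge B\wedge H,\qquad R(B)\ge BT\wedge\sqrt T. \tag{4}
$$

In particular, $n(\Delta)\ge1$ for $\Delta\le H$.

## 5 Scheduled bound elimination

A *$(\Delta,B)$-design* of length $m$ for a finite set $S$ consists of points $z_1,\dots,z_m\in S$ and weights $\lambda_{a,i}$ such that, for every $a\in S$,

$$
\sum_{i}\lambda_{a,i}^2\rho(z_i)^2\le\Delta^2,\qquad\sup_{f\in\mathcal F_B}\Big|f(a)-\sum_i\lambda_{a,i}f(z_i)\Big|\le\Delta. \tag{5}
$$

These conditions bound the noise and the bias of a linear estimator of $f(a)$. Set

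$$
\ell=\lfloor\log_2K\rfloor+1,\qquad J=\lceil\log_2(H\sqrt T)\rceil,\qquad w=1+\sqrt{2\log\{2K(J+1)T\}},
$$

and let $\Delta_j=2^{-j}H$ and $n_j=\lfloor n(\Delta_j)\rfloor$.

> **Algorithm 1: Scheduled bound elimination (SBE)**
>
> Input: action set $\mathcal A$, horizon $T$, and a profile $R$ satisfying (3). Set $S_0=\mathcal A$.
>
> For $j=0,\dots,J$, stopping when $T$ rounds have been played:
>
> 1. Choose points and weights of length $2\ell n_j$ that form a $(\Delta_j,B)$-design for $S_j$, for every $B$ with $s(\Delta_j,B)\le n_j$.
> 2. Play the points. With their rewards $Y_i$, compute $\hat f_j(a)=\sum_i\lambda_{a,i}Y_i$.
> 3. Set $S_{j+1}=\{a\in S_j:\hat f_j(a)\ge\max_{S_j}\hat f_j-2w\Delta_j\}$.
>
> Play any action of $S_{J+1}$ in the remaining rounds.

Lemma 1 shows that step 1 is always possible. The number $B_j=\sup\{B:s(\Delta_j,B)\le n_j\}$ acts as the assumed norm bound in phase $j$. It does not depend on the rewards, and it may fall below $B^*$. Condition (3) ensures that this happens only when all surviving actions are good enough to play until the end.

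## 6 Regret analysis of SBE algorithm

We begin with the upper bound. Put $L=26\,w\,\ell\,(J+1)$.

**Proposition 2.** *Under Assumption 1, if $R$ satisfies (3), then $\mathcal R_T(\mathrm{SBE},B)\le L\,R(B)$ for every $B>0$.*

The lower bound has no logarithmic factor and uses only Gaussian noise. Put $c=2^{-14}D^2$.

**Proposition 3.** *Suppose that Assumptions 1 and 2 hold and $K>T$. For every policy $\pi$, all $b,B>0$ and all $0<\Delta\le B\wedge H$,*

$$
\mathcal R_T(\pi,B)\ge c\,\Delta T\qquad\text{or}\qquad\mathcal R_T(\pi,b)\ge c\,N(\Delta,B)\,(b\wedge\Delta).
$$

Together they give our main result.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and $K>T$. For every regret profile $R$,*

$$
c\,\Lambda(R)\ \le\ \inf_\pi\ \sup_{B>0}\ \frac{\mathcal R_T(\pi,B)}{R(B)}\ \le\ L\,\Lambda(R),
$$

*where $L=O(\log^{5/2}(HK))$. The upper bound is attained by a deterministic policy.*

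*Proof.* Divide the alternatives in Proposition 3 by $R(B)$ and $R(b)$, and take the supremum over $b,B,\Delta$. This gives the lower bound. If $\Lambda(R)$ is finite, the profile $\Lambda(R)R$ satisfies (3), and Proposition 2 gives the upper bound. ∎

The horizon need not be known. Suppose that $R_t$ satisfies (3) at each horizon $t$ and is nondecreasing in $t$. Restart SBE in round $2^i$, with horizon $2^i$ and profile $R_{2^i}$. The regret at every time $T$ is then at most $(1+\log_2T)LR_T(B)$.

A profile that is finite at a single norm describes an oracle that knows this norm. Hence $\mathcal R_T^*(B)=\inf_\pi\mathcal R_T(\pi,B)$ satisfies

$$
cR^\circ(B)\le\mathcal R_T^*(B)\le LR^\circ(B),\qquad R^\circ(B)=\sup_{0<\Delta\le B\wedge H}\Delta\min\{T,N(\Delta,B)\}. \tag{6}
$$

With bounded rewards and norms of at least one, the frontier has a single parameter.

**Corollary 1.** *In the setting of Theorem 1, let $H=1$ and $Q>0$. Put*

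$$
\Delta_Q(B)=\sup\{\Delta\le1:\Delta N(\Delta,B)>Q\}.
$$

*SBE can guarantee regret $L\max\{Q,T\Delta_Q(B)\}$ for all $B\ge1$ at once. Every policy with $\mathcal R_T(\pi,1)\le cQ$ has $\mathcal R_T(\pi,B)\ge cT\Delta_Q(B)$ for all $B\ge1$.*

*Proof.* The profile equal to $\max\{Q,T\Delta_Q(B)\}$ for $B\ge1$, and infinite otherwise, satisfies (3). The second claim is Proposition 3 with $b=1$. ∎

The assumptions also allow classes nested by dimension or smoothness. With $N\asymp d/\Delta^2$, Corollary 1 gives the rate $Td/Q$ of Zhu and Nowak (2022). With $N\asymp\Delta^{-2-1/\beta}$, it gives the rate $TQ^{-\beta/(1+\beta)}$ of Hadiji (2019).

## 7 Applications to kernels

In this section we use the linear model with nonconstant $\phi$, $\rho\equiv1$ and, unless stated otherwise, $H=1$. We take $K>T$ to be polynomial in $T$. Constants may depend on the kernel, and a tilde hides powers of $\log T$. The *price of an unknown norm* is

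$$
P_T(\bar B)=\inf_\pi\ \sup_{1\le B\le\bar B}\ \frac{\mathcal R_T(\pi,B)}{\mathcal R_T^*(B)},
$$

where $\bar B=\infty$ means that there is no upper limit.

**Corollary 2.** *Consider the Matérn-$\nu$ kernel on $[0,1]^p$. The following hold for worst-case action sets, and also when the action set is fixed to be the whole cube.*

*(a) A policy with regret at most $Q$ at norm one has regret*

$$
\Omega\Big(T\min\Big\{1,\ B^{\frac p{\nu+p}}\,Q^{-\frac\nu{\nu+p}}\Big\}\Big)
$$

*at every norm $B\ge1$. For every $Q>0$, one policy attains the maximum of $Q$ and this rate for all $B\ge1$, up to logarithmic factors.*

*(b) For $1\le\bar B\le\infty$,*

$$
P_T(\bar B)=\tilde\Theta\Big(\min\Big\{\bar B^{\frac{\nu p}{(2\nu+p)^2}},\ T^{\frac{\nu^2}{(2\nu+p)(3\nu+p)}}\Big\}\Big).
$$

*If $\bar B^{\max\{1,p/\nu\}}\le\sqrt T$, this remains true with $H=\bar B$, that is, with no separate bound on the rewards.*

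Until it becomes linear in $T$, the oracle's regret grows with the norm as $B^{p/(2\nu+p)}$. By part (a), any policy that matches the oracle at norm one has the larger exponent $p/(\nu+p)$.

The next result shows that a polynomial price is not special to Matérn kernels.

**Corollary 3.** *Let $d\le\infty$ be the dimension of the span of the features.*

*(a) For every kernel, $P_T(\infty)=\tilde O(\min\{d^{1/4},T^{1/6}\})$.*

*(b) If $d=\infty$ and $d(\epsilon)=O(\epsilon^{-\alpha})$ for some $\alpha>0$, then*

$$
\limsup_{T\to\infty}\frac{\log P_T(\infty)}{\log T}\ \ge\ \frac1{(2+\alpha)(3+\alpha)}.
$$

*For the squared exponential kernel on $[0,1]^p$, this upper limit equals $1/6$.*

*(c) One policy has regret $\tilde O\big(\inf_{\epsilon>0}\{(1+d(\epsilon))\sqrt T+\epsilon BT\}\big)$ for all $B\ge1$.*

Matérn kernels, for which $\alpha=p/\nu$, show that the exponent in (b) is sharp. For the squared exponential kernel, the norms responsible for the price grow faster than any power of $T$.

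Part (c) explains why finite-dimensional analyses show no price. A guarantee of the form $d\sqrt T$, even with the best truncation of the features, can be met without the norm. The minimax guarantee, which has the form $\sqrt{dT}$, cannot.

## 8 Discussion

We characterized the regret guarantees available to a policy that does not know the norm. In the worst case over action sets, learning the norm offers at most a logarithmic advantage over a fixed schedule of bounds, up to the constant $D$. The optimal schedule does not try to keep its bounds valid.

The characterization has limits. For a particular action set, Theorem 1 gives only an upper bound in general, although it is exact on the Matérn cube. A particular set may contain cheap informative actions, and IDS or empirical bounds may then do better. The lower bound uses up to $T+1$ actions, and the powers of $\log K$ are not negligible for exponentially large sets. We make no claim about the cost of computing the designs.

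### Broader Impact Statement

This work is theoretical. It shows that sensitivity to the assumed norm cannot in general be tuned away, and it quantifies the choice a user has to make.

---

# Supplementary Materials

## A Notation and lemmas

In the lower bounds, $\mathbb P_f$ is the law of the history under mean $f$ and independent Gaussian noise of variance $\rho(a)^2$. We use the chain rule and Pinsker's inequality:

$$
\mathrm{KL}(\mathbb P_f,\mathbb P_g)=\frac12\,\mathbb E_f\sum_{t=1}^T\frac{\{f(A_t)-g(A_t)\}^2}{\rho(A_t)^2},\qquad \mathrm{TV}\le\sqrt{\mathrm{KL}/2}. \tag{7}
$$

**Lemma 1.** *Suppose that Assumption 1 holds. Let $S\subseteq\mathcal X$ with $1\le|S|\le K$, let $\Delta>0$, and let $n\ge1$ be an integer. There are points and weights of length $2\ell n$ that form a $(\Delta,B)$-design for $S$, simultaneously for all $B$ with $s(\Delta,B)\le n$.*

**Lemma 2.** *Under Assumptions 1 and 2, with $K\ge2$, every policy satisfies*

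$$
\mathcal R_T(\pi,b)\ge\frac{D^2}{16}\big\{(b\wedge H)+(bT\wedge\sqrt T)\big\}\qquad\text{for all }b>0.
$$

**Lemma 3.** *Consider the Matérn-$\nu$ kernel on $[0,1]^p$ with $\rho\equiv1$, and put $\alpha=p/\nu$. There is a constant $c_1\in(0,1/2]$ such that, for all $0<\Delta\le B$:*

*(a) There are $k\asymp(B/\Delta)^\alpha$ nonnegative functions with maximum $c_1\Delta$, norm at most $B/2$, and disjoint supports in the half-cube $\{x:x_1\le1/2\}$.*

*(b) $N(\Delta,B)\asymp(B/\Delta)^\alpha(1+\Delta^{-2})$.*

## B Proofs of theoretical results

### B.1 Proof of Lemma 1

First fix $B$ with $s(\Delta,B)\le n$. For a sequence $z=(z_i)$ write $\|f\|_z^2=\sum_if(z_i)^2/\rho(z_i)^2$. Say that $z$ *controls* $a$ if no $f\in\mathcal F_B$ has both $\|f\|_z\le1$ and $f(a)\ge\Delta$. Adding points to $z$ preserves control.

Let $S'\subseteq S$ be nonempty, and draw $X_1,\dots,X_{2n}$ independently and uniformly from $S'$. The draws that are not controlled by the other $2n-1$ draws form a star, so there are at most $n$ of them. By exchangeability, $X_1,\dots,X_{2n-1}$ control $X_{2n}$ with probability at least $1/2$. Hence some sequence of $2n-1$ points controls at least half of $S'$.

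Apply this repeatedly to the points that are not yet controlled. None remain after $\ell$ steps. Concatenating and padding gives a sequence $z$ of length $m=2\ell n$ that controls all of $S$.

We next construct the weights. On the span $\mathcal V$ of $\mathcal F_B$, the gauge $|f|_B=\inf\{t>0:f\in t\mathcal F_B\}$ is a seminorm. Fix $a\in S$. Control, symmetry and scaling give

$$
|f(a)|\le\Delta\max\{|f|_B,\|f\|_z\}\qquad\text{for all }f\in\mathcal V.
$$

Give $\mathcal V\times\mathbb R^m$ the seminorm $\max\{|f|_B,\|v\|_2\}$. On the subspace of pairs $\big(f,(f(z_i)/\rho(z_i))_i\big)$, the functional with value $f(a)$ is bounded by $\Delta$ times this seminorm. By the Hahn–Banach theorem it extends to the whole space with the same bound.

Write the extension as $(f,v)\mapsto r(f)+\langle\gamma,v\rangle$. Then $|r(f)|\le\Delta$ on $\mathcal F_B$ and $\|\gamma\|_2\le\Delta$. The weights $\lambda_{a,i}=\gamma_i/\rho(z_i)$ therefore satisfy (5).

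Finally, the $(\Delta,B)$-designs of length $m$ form a compact set, since $S$ is finite and $\rho>0$. These sets decrease with $B$ and are nonempty whenever $s(\Delta,B)\le n$. Their intersection over all such $B$ is therefore nonempty. ∎

### B.2 Proof of Lemma 2

Take $\mathcal A=\{x_+,x_-\}$ and the two means $\pm u\psi$, where $0<u\le b\wedge H$. They have different optimal actions, and the gap is at least $uD$.

With $u=b\wedge H$, the first round alone costs at least $uD/2$ under one of them.

With $u=\min\{b,D/(2\sqrt T)\}$, formula (7) gives $\mathrm{KL}\le2Tu^2/D^2\le1/2$, so $\mathrm{TV}\le1/2$. In each round the two probabilities of choosing the wrong action then sum to at least $1/2$. One of the two regrets is at least $uDT/4\ge D^2(bT\wedge\sqrt T)/8$.

Averaging these two lower bounds proves the lemma. ∎

### B.3 Proof of Lemma 3

The Matérn space on $\mathbb R^p$ is the Sobolev space of order $\nu+p/2$, with an equivalent norm (Wendland, 2005, Chapter 10).

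For a fixed smooth nonnegative bump $\chi$ with maximum one and small support, the norm of $\chi((\cdot-x)/r)$ is at most $Cr^{-\nu}$ when $r\le1$. Take $r=(\Delta/B)^{1/\nu}$. The half-cube contains $k\asymp r^{-p}$ disjoint translates of the support. Multiplying the bumps by $c_1\Delta$, with $c_1$ small enough, proves (a).

If $B/\Delta$ exceeds a constant, the same construction gives order $(B/\Delta)^\alpha$ disjoint bumps of height $\Delta$ and norm at most $B$. Listing each maximizer $1+\lfloor\Delta^{-2}\rfloor$ times gives a star. For smaller $B/\Delta$, use $N\ge1+\Delta^{-2}$. This proves the lower bound in (b).

For the upper bound, multiply $f$ by a smooth cutoff that equals one on the cube and is supported in $(-1,2)^p$. Expand the product in a Fourier series of period three. Its coefficients are bounded linear functionals of $f$ and satisfy

$$
\sum_{m\in\mathbb Z^p}(1+|m|)^{2\nu+p}|\hat f_m|^2\le C\|f\|^2.
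$$

By Cauchy–Schwarz, dropping the terms with $|m|>q$ changes every value by at most $Cq^{-\nu}\|f\|$. All features therefore lie within $Cq^{-\nu}$ of a subspace of dimension $O(q^p)$. Thus $d(\epsilon)=O(\epsilon^{-\alpha})$, and Proposition 1 completes the proof. ∎

### B.4 Proof of Proposition 1

*Lower bound.* Put $\epsilon=2\Delta/B$. Fix $r$ and a finite $k$ with $1\le k\le d_r(\epsilon)$, and consider only actions with $\rho\ge r$. Every subspace of dimension less than $k$ is at distance more than $\epsilon$ from some feature. We can therefore choose $k$ linearly independent features.

If one of them lies within $\epsilon/2$ of the span of the others, replace it by a feature at distance more than $\epsilon$ from that span. This at least doubles the volume of the parallelepiped they generate. The volume never exceeds one, so the process stops.

At that point each chosen feature is at distance more than $\Delta/B$ from the span of the others. So there are $f_i\in\mathcal F_B$ equal to $\Delta$ at the $i$th point and zero at the others. Listing each point $1+\lfloor r^2/\Delta^2\rfloor$ times gives a star of length at least $k(1+r^2/\Delta^2)/2$.

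*Upper bound.* Put $\epsilon=\Delta/(2B)$. Consider a star of length $n$ whose noise levels are at most $r$ and whose features lie within $\epsilon$ of a $k$-dimensional subspace. The matrix $F_{ij}=f_i(x_j)$ has trace $n\Delta$. By (1), $\|F\|_{\mathrm F}^2\le n(\Delta^2+r^2)$.

Split each feature into its projection on the subspace and a remainder. This gives $F=F'+F''$, where $F'$ has rank at most $k$. The nuclear norm of $F''$ is at most $(\sqrt nB)(\sqrt n\epsilon)=n\Delta/2$. If $P$ is the orthogonal projection onto the column space of $F'$, then

$$
n\Delta=\operatorname{tr}(PF)+\operatorname{tr}\{(I-P)F''\}\le\sqrt{kn(\Delta^2+r^2)}+n\Delta/2.
$$

Hence $n\le4k(1+r^2/\Delta^2)$. This proves the claim for $\rho\equiv1$.

For general $\rho$, divide a star into the groups with $\rho\in(r/2,r]$, for $r=1,1/2,\dots$ larger than $\Delta$, and one remaining group on which $\rho\le\Delta$. There are at most $\log_2(4+4/\Delta)$ groups. Apply the preceding bound with $k=d_{r/2}(\epsilon)$, or with $k=d_0(\epsilon)$ for the last group. Each group has length at most $16W(\epsilon,\Delta)$. ∎

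### B.5 Proof of Proposition 2

Fix $B$ with $R(B)<\infty$ and an admissible $f\in\mathcal F_B$. All gaps are at most $2(B\wedge H)$.

Given the history at the start of a completed phase $j$, the noise term $\sum_i\lambda_{a,i}\eta_i$ is $\Delta_j$-subgaussian by (5). By a union bound, with probability at least $1-1/T$ all these terms are at most $(w-1)\Delta_j$ in absolute value. By (4), the complementary event contributes at most $2(B\wedge H)\le2R(B)$ to the regret. We work on the good event from now on.

Call phase $j$ *sound* if $s(\Delta_j,B)\le n_j$. In a sound phase, $|\hat f_j-f|\le w\Delta_j$ on $S_j$. If $S_j$ contains an optimal action, that action survives, and every survivor has gap at most $4w\Delta_j=8w\Delta_{j+1}$.

Let $j^*$ be the first unsound phase, or $J+1$ if there is none. By induction, for $j\le j^*$ every action in $S_j$ has gap at most $8w(B\wedge\Delta_j)$. By the definition of $n_j$, each phase $j<j^*$ therefore costs at most

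$$
2\ell n_j\cdot8w(B\wedge\Delta_j)\le16w\ell R(B).
$$

All later actions lie in $S_{j^*}$, whatever the later estimates are. Together they cost at most $8wT(B\wedge\Delta_{j^*})$. We claim that $T(B\wedge\Delta_{j^*})\le R(B)$.

If $j^*=J+1$, then $\Delta_{j^*}\le T^{-1/2}$, and the claim follows from (4).

Otherwise $s(\Delta_{j^*},B)>n(\Delta_{j^*})$, because $s$ is an integer or infinite. Moreover $\Delta_{j^*}\le B$: if not, then $B<H$ and Assumption 1 would give $s(\Delta_{j^*},B)=0$. Condition (3) now gives $\Delta_{j^*}T\le R(B)$.

The total regret is at most $\{16w\ell(J+1)+8w+2\}R(B)\le LR(B)$. ∎

### B.6 Proof of Proposition 3

Let $n=\min\{N(\Delta,B),T\}$. It suffices to prove that

$$
\mathcal R_T(\pi,B)\ge c\Delta T\qquad\text{or}\qquad\mathcal R_T(\pi,b)\ge c\,n\,(b\wedge\Delta). \tag{8}
$$

Indeed, if $N(\Delta,B)>T$, then (8) with $b=B$ gives the first alternative of the proposition.

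*Short stars.* Suppose that $n\le64(1+\Delta^{-2})$. If $\Delta\le T^{-1/2}$, Lemma 2 at norm $B$ gives the first alternative. Otherwise

$$
(1+\Delta^{-2})(b\wedge\Delta)\le(b\wedge H)+(bT\wedge\sqrt T),
$$

and Lemma 2 gives the second.

From now on $n>64(1+\Delta^{-2})$. Then $n=\min\{s(\Delta,B),T\}$, so there is a star $(x_i,f_i)_{i\le n}$ with $f_i(x_i)=\Delta$.

*The action set.* Put $q_{ij}=f_i(x_j)^2/\rho(x_j)^2$ for $i\ne j$, and $q_{ii}=0$. Every row sum is at most one, so at least $n/2$ columns have sum at most two.

For at least half of these columns, $\psi(x_j)$ lies on the same side of the midpoint of $\psi(x_+)$ and $\psi(x_-)$. If necessary, replace $(\psi,x_+,x_-)$ by $(-\psi,x_-,x_+)$. We obtain an index set $I$ with $|I|\ge n/4$ such that

$$
\sum_iq_{ij}\le2\quad\text{and}\quad\psi(x_j)\le\psi(x_+)-D/2\qquad\text{for all }j\in I.
$$

Take $\mathcal A=\{x_+\}\cup\{x_i:i\in I\}$. It has at most $T+1\le K$ elements.

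*The first environment.* Let $g_0=u\psi\in\mathcal F_b$, where $u=(b\wedge\Delta)/32$. Every action other than $x_+$ has gap at least $uD/2$. Let $\tau_a$ be the expected number of plays of $a$ under $g_0$, and put $M=\sum_{a\ne x_+}\tau_a$.

If $M\ge n/192$, the regret is at least $Dn(b\wedge\Delta)/12288$, and (8) holds. We therefore assume that $M<n/192$.

*Improvements that the policy does not see.* For $i\in I$, let $t_i$ be $\tau_{x_i}$ divided by the number of indices $j\in I$ with $x_j=x_i$. Put $v_i=\sum_{j\in I}t_jq_{ij}$. Then

$$
\sum_{i\in I}t_i=M,\qquad\sum_{i\in I}v_i\le2M.
$$

The average of $t_i+v_i$ over $I$ is thus less than $1/16$. Hence $I'=\{i\in I:t_i+v_i\le1/8\}$ has at least $n/8$ elements.

For $i\in I'$, let $E_i=\{x_i\}$ if $x_i$ occurs only once among the points indexed by $I$, and let $E_i=\emptyset$ otherwise. We have

$$
\sum_{a\in E_i}\tau_a\le\frac18,\qquad\sum_{a\in\mathcal A\setminus(E_i\cup\{x_+\})}\tau_a\frac{f_i(a)^2}{\rho(a)^2}\le2v_i\le\frac14. \tag{9}
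$$

If $x_i$ occurs once, the two sums equal $t_i$ and $v_i$. If it is repeated, the second sum is $v_i+t_i\Delta^2/\rho(x_i)^2$. The last term equals $t_jq_{ij}$ for another copy $j$ of $x_i$, so it is at most $v_i$.

*Removing the signal at $x_+$.* The policy plays $x_+$ almost all the time, so the second environment must agree with $g_0$ there.

Since $\rho\le1$, for each $i$ at most $4/\Delta^2$ indices $j\ne i$ have $|f_i(x_j)|>\Delta/2$. Also $|I'|>1+8/\Delta^2$, so $I'$ contains more than $4|I'|/\Delta^2$ unordered pairs. There are therefore distinct $i,j\in I'$ with

$$
|f_i(x_j)|\le\Delta/2\qquad\text{and}\qquad|f_j(x_i)|\le\Delta/2.
$$

Order them so that $|f_i(x_+)|\le|f_j(x_+)|$. Choose $\xi\in[-1,1]$ with $f_i(x_+)=\xi f_j(x_+)$, and set

$$
h=(f_i-\xi f_j)/4,\qquad g_1=g_0+h.
$$

Since $32g_0\in\mathcal F_B$, convexity and symmetry give $g_1\in\mathcal F_B$. By (1), $|f_i|$ and $|f_j|$ are at most $\max\{\Delta,1\}\le H$ on the star, and $h(x_+)=0$. Thus $|g_1|\le H$ on $\mathcal A$. Finally,

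$$
g_1(x_i)-g_1(x_+)\ge\Delta/8-2u\ge\Delta/16.
$$

*Change of measure.* Let $E=E_i\cup E_j$. Let $G$ be the event that no action in $E$ is played and that $x_+$ is played at least $T/2$ times. By (9) and Markov's inequality,

$$
\mathbb P_{g_0}(G)\ge1-\frac14-\frac{2M}T\ge\frac34-\frac1{96}.
$$

Let $g$ equal $g_0$ on $E$ and $g_1$ elsewhere. No action in $E$ is played on $G$, so $\mathbb P_{g_1}(G)=\mathbb P_g(G)$.

Since $h^2\le(f_i^2+f_j^2)/8$, formulas (7) and (9) give $\mathrm{KL}(\mathbb P_{g_0},\mathbb P_g)\le1/32$. The total variation distance is therefore at most $1/8$, and $\mathbb P_{g_1}(G)\ge1/2$. The regret under $g_1$ is at least

$$
\frac12\cdot\frac T2\cdot\frac\Delta{16}=\frac{\Delta T}{64},
$$

which proves (8). ∎

### B.7 Proof of Corollary 2

*Worst-case action sets.* Put $\alpha=p/\nu$. By Lemma 3, $\Delta N(\Delta,B)\asymp B^\alpha\Delta^{-1-\alpha}$ for $\Delta\le1\le B$. Hence

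$$
\Delta_Q(B)\asymp\min\{1,(B^\alpha/Q)^{1/(1+\alpha)}\},
$$

and Corollary 1 gives (a).

By Theorem 1 and (6), $P_T(\bar B)$ agrees up to logarithmic factors with $\Lambda(R^\circ)$, where $R^\circ$ is set to infinity outside $[1,\bar B]$. Put $\delta_B=(B^\alpha/T)^{1/(2+\alpha)}$, so that $R^\circ(B)\asymp T(1\wedge\delta_B)$.

The best choice of $b$ in (2) is $b=1$. Norms with $\delta_B>1$ contribute only a constant. For the others, write $\Delta=z\delta_B$. Their contribution is of order

$$
\sup_{0<z\le1/\delta_B}\min\Big\{z,\ z^{-1-\alpha}\frac{\delta_B}{\delta_1}\Big\}=\min\Big\{\frac1{\delta_B},\ \Big(\frac{\delta_B}{\delta_1}\Big)^{\frac1{2+\alpha}}\Big\}.
$$

The second expression equals $B^{\alpha/(2+\alpha)^2}$ and increases with $B$, while the first decreases. They meet when $\delta_B^{3+\alpha}=\delta_1$, at the value $T^{1/((2+\alpha)(3+\alpha))}$. This gives (b) for $H=1$.

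If $H=\bar B$, the suprema also include $1<\Delta\le B$. Under the stated condition these values satisfy

$$
\Delta N(\Delta,B)\lesssim B^\alpha\Delta^{1-\alpha}\le\sqrt T\le R^\circ(1).
$$

They change $R^\circ$ and $\Lambda(R^\circ)$ by at most constant factors.

*The whole cube, upper bounds.* The feature map is Hölder continuous. So there is a grid of size polynomial in $T$ on which every function of norm at most $T^{1/\alpha}$ comes within $T^{-1/2}$ of its maximum. Running SBE on this grid adds at most $\sqrt T$ to the regret, which is absorbed by (4).

For larger norms, which occur only in the case $H=1$, we have $N(1,B)\gtrsim T$. Then (3) forces $R(B)\gtrsim T$, and the trivial bound $2T$ suffices.

*The whole cube, lower bounds.* The lower bounds above use Proposition 3 only for $b,B\ge1$ and $\Delta\le1$. We prove it on the cube in this range, with a different constant.

Take the $k$ bumps of Lemma 3(a). Let $\psi\ge0$ be a fixed smooth function of norm at most one that vanishes on the half-cube but not on the whole cube. Put $g_0=c_1\Delta\psi/2$. Let $M$ be the expected number of plays in the half-cube under $g_0$.

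If $M\ge\min\{T,k/\Delta^2\}/4$, the regret under $g_0$ is $\Omega(\Delta\min\{T,N(\Delta,B)\})$. Since $g_0\in\mathcal F_b\cap\mathcal F_B$, one of the two alternatives holds.

Otherwise the support of some bump $h$ receives at most $1/(4\Delta^2)$ plays in expectation. By (7), the laws under $g_0$ and $g_0+h\in\mathcal F_B$ are within total variation distance $1/8$.

Under $g_0$, with probability at least $1/2$, at least half of the plays fall outside the half-cube. Under $g_0+h$ this event has probability at least $3/8$, and each such play costs at least $c_1\Delta/2$. The regret under $g_0+h$ is therefore $\Omega(\Delta T)$. ∎

### B.8 Proof of Corollary 3

For (a) and (b) it again suffices to estimate $\Lambda(R^\circ)$, with $R^\circ$ restricted to $B\ge1$. Taking $\Delta=T^{-1/2}$ in (6) gives $R^\circ(B)\ge\sqrt T$.

*(a)* Fix $\Delta\le1\le B$ and write $N=N(\Delta,B)$. If $N\ge T$, the first ratio in (2) is at most one. If $N<T$, we claim that

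$$
R^\circ(B)\ge\tfrac12\Delta\sqrt{NT}.
$$

This follows from $R^\circ(B)\ge\sqrt T$ when $N=1+\Delta^{-2}$. Otherwise take a star of length $N$. Repeat each point $m=\lceil T/N\rceil\le2T/N$ times and divide each function by $\sqrt{2m}$. The sums in (1) become at most $\{m+(m-1)\Delta^2\}/(2m)\le1$. We obtain a $(\Delta/\sqrt{2m},B)$-star of length at least $T$, which proves the claim.

The two ratios in (2) are thus at most $X=2\sqrt{T/N}$ and $Y=N\Delta/\sqrt T$. Their minimum is at most

$$
(X^2Y)^{1/3}\le(4\sqrt T)^{1/3}.
$$

It is also at most $\sqrt{XY}=(4N\Delta^2)^{1/4}$, and Proposition 1 gives $N\Delta^2\le8d$.

*(b)* The function $\epsilon^\alpha d(\epsilon)$ is bounded and positive near zero. So there are arbitrarily small $\epsilon$ such that

$$
\tilde\epsilon^{\,\alpha}d(\tilde\epsilon)\le2\epsilon^\alpha d(\epsilon)\qquad\text{for all }\tilde\epsilon\le\epsilon.
$$

Fix such an $\epsilon$, and put $k=d(\epsilon)$ and $B=2/\epsilon$. Since $d=\infty$, we have $k\to\infty$ as $\epsilon\to0$.

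Proposition 1 gives $N(1,B)\ge k$. For $\Delta\le1$ it also gives $N(\Delta,B)\lesssim k\Delta^{-2-\alpha}$ and $N(\Delta,1)\lesssim\Delta^{-2-\alpha}$. Hence

$$
R^\circ(B)\lesssim T(k/T)^{\frac1{2+\alpha}},\qquad R^\circ(1)\lesssim T^{1-\frac1{2+\alpha}}.
$$

Choose $T=\lceil k^{(3+\alpha)/(2+\alpha)}\rceil$ and take $b=\Delta=1$ in (2). Both ratios are then $\Omega\big(T^{1/((2+\alpha)(3+\alpha))}\big)$.

The squared exponential kernel has infinite rank. Truncating the Taylor series of its factor $\exp(\langle x,x'\rangle/l^2)$, where $l$ is the length scale, shows that $d(\epsilon)=O(\log^p(1/\epsilon))$. We may therefore let $\alpha\to0$. Together with (a), this gives the value $1/6$.

*(c)* Let $R(B)$ be the stated infimum for $B\ge1$, and infinite otherwise. Suppose that $\Delta T>2R(B)$. Then some $\epsilon<\Delta/(2B)$ satisfies $1+d(\epsilon)<\Delta\sqrt T/2$. By Proposition 1,

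$$
\Delta N(\Delta,B)\le\frac{8\{1+d(\epsilon)\}}{\Delta}\le4\sqrt T\le4R(b)\qquad\text{for all }b\ge1.
$$

Thus $\Lambda(R)\le4$, and Theorem 1 completes the proof. ∎
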